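# A short error analysis of full- and low-rank exponential midpoint methods for forward and adjoint Lindblad equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Borzì recently established trace-norm error estimates for full- and low-rank exponential midpoint approximations of the Lindblad equation and its adjoint. In this note, all of these estimates are derived from a single error recursion. The setting is theirs: finite dimension, twice continuously differentiable coefficients, prescribed tolerances for compressions and matrix exponentials, and nonzero iterates wherever the trace is normalized. The main device is to measure the error $z$ of the normalized schemes by $\|z\|_1+|\operatorname{Tr}z|$. Normalization cannot increase this quantity, so neither an estimate of the trace defect nor an auxiliary numerical solution is needed. The proof is self-contained and imposes no step-size restriction, and its constants are no larger than the original ones.

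## 1. Introduction

Markovian open quantum systems are described by the Lindblad master equation (Gorini et al., 1976; Lindblad, 1976), whose solutions are density matrices. In optimal control, this equation is solved together with a backward adjoint equation. The adjoint variable is Hermitian, but it may be indefinite and its trace need not be conserved.

Many positivity-preserving integrators write a time step as a sum of congruence transformations, an idea that goes back to Steinbach et al. (1995), and then divide by the trace. Cao and Lu (2025) analyze full-rank schemes of this kind for time-independent coefficients. Low-rank schemes include exponential Euler methods (Chen et al., 2024), integrating-factor methods (Appelö and Cheng, 2025), and nested Picard iterations (Hu et al., 2025).

This note concerns the full-rank and low-rank exponential midpoint (FREM and LREM) schemes of Chen and Borzì (2026), which build on Chen and Borzì (2025). The main convergence results of the 2026 paper, Theorems 6.7 and 7.4, bound the forward and adjoint low-rank errors by

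$$
c_1\tau^2+c_2\delta+c_3\epsilon_1+c_4\epsilon_2 .
$$

Here $\tau$ is the step size, $\delta$ is the error in the initial or terminal value, and $\tau\epsilon_1$, $\tau\epsilon_2$ are the tolerances for compression and for the matrix exponential. The coefficients of the equation are taken to be of class $C^2$.

The original proof first establishes full-rank convergence. It then compares the low-rank solution with the exact one through two auxiliary full-rank solutions. Normalization is controlled by restarting the differential equation from each numerical iterate, and the adjoint problem is analyzed separately. Altogether, the full- and low-rank analysis uses six lemmas and seven error recursions.

The proof given here uses two lemmas and one recursion. The obstacle to a direct recursion in the trace norm is that normalization can double the error. For example, $\operatorname{diag}(\frac12,0)$ has distance $\frac12$ from $\operatorname{diag}(\frac12,\frac12)$, whereas its normalization has distance $1$. In the norm $\|z\|_1+|\operatorname{Tr}z|$, normalization never increases the distance from a matrix of unit trace, and the linear part of the scheme keeps its stability constant. The normalized forward scheme can therefore be treated together with the unnormalized adjoint scheme. In addition, the compression and exponential errors are read off as residuals of the two stage equations, which replaces the longest computations in the original proof.

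The ingredients are known. The norm corresponds to twice the generalized trace distance of Tomamichel et al. (2010, Definition 1). Its monotonicity under trace-nonincreasing completely positive maps appears in Tomamichel (2016, Proposition 3.1). The triangle inequality used for normalization also occurs in Chen et al. (2024), where normalization is counted as an additional local error. The stability factor and the quadrature argument for consistency are those of Chen and Borzì, who also use time reversal for the continuous adjoint equation. The contribution of this note is to run the error recursion in this norm and thereby remove the remaining steps. The optimization results of Chen and Borzì (2026) are independent of the error estimates and are not considered.

Section 2 writes the equations and schemes in a common form. Section 3 contains the error analysis, and Section 4 concludes the note.

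## 2. Exponential midpoint propagation of the forward and adjoint equations

Let $\mathbb H_m$ be the real space of Hermitian $m\times m$ matrices. We write $\|\cdot\|_1$ for the trace norm and $\|\cdot\|$ for the spectral norm. A density matrix is a positive semidefinite matrix of unit trace.

Let $L_1,\dots,L_K\in\mathbb C^{m\times m}$. Throughout, $H:[0,T]\to\mathbb H_m$ and $\gamma_k:[0,T]\to[0,\infty)$ are of class $C^2$. With

$$
A(t)=-\mathrm iH(t)-\frac12\sum_{k=1}^K\gamma_k(t)L_k^\dagger L_k,
$$

the forward and adjoint Lindblad equations are

$$
\dot\rho=A\rho+\rho A^\dagger+\sum_{k=1}^K\gamma_kL_k\rho L_k^\dagger,
\qquad
-\dot q=A^\dagger q+qA+\sum_{k=1}^K\gamma_kL_k^\dagger qL_k .
\tag{2.1}
$$

The initial value $\rho(0)$ is a density matrix, and the terminal value $q(T)\in\mathbb H_m$ is arbitrary. Taking the trace of the first equation shows that $\operatorname{Tr}\rho(t)=1$ for all $t$.

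Both equations are initial-value problems of the form

$$
\dot x=\mathcal B(t)x+\mathcal J(t)x,
\qquad
\mathcal B(t)z:=B(t)z+zB(t)^\dagger,
\tag{2.2}
$$

with the following data.

| Problem | $x(t)$ | $B(t)$ | $\mathcal J(t)z$ |
|---|---|---|---|
| forward | $\rho(t)$ | $A(t)$ | $\sum_k\gamma_k(t)L_kzL_k^\dagger$ |
| adjoint | $q(T-t)$ | $A(T-t)^\dagger$ | $\sum_k\gamma_k(T-t)L_k^\dagger zL_k$ |

In both cases $B+B^\dagger\preceq0$, the solution $x$ is of class $C^3$, and $e^{s\mathcal B(t)}z=e^{sB(t)}ze^{sB(t)^\dagger}$.

### 2.1. Full-rank propagators

Let $\tau=T/N$ and $h=\tau/2$. For integer or half-integer $\nu$ and integer $n$, set

$$
t_\nu=\nu\tau,\qquad
\mathcal J_\nu=\mathcal J(t_\nu),\qquad
E_\nu=e^{h\mathcal B(t_\nu)},\qquad
F_n=e^{\tau\mathcal B(t_{n+1/2})}.
$$

One FREM step is the linear map $\Phi_n:z\mapsto w$ given by the two stages

$$
y=E_n(z+h\mathcal J_nz),
\qquad
w=F_nz+\tau E_{n+1/2}\mathcal J_{n+1/2}\,y .
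\tag{2.3}
$$

### 2.2. Low-rank propagators

The LREM schemes store each matrix as $XX^\dagger$ in the forward problem, and as $YSY^\dagger$ with Hermitian $S$ in the adjoint problem. Sums are formed by concatenating factors, and congruences by multiplying a factor from the left. In terms of the represented matrices, one step reads

$$
\begin{aligned}
g_n&=\mathcal T(\tau\mathcal J_nx_n),
&
x_{n+1/2}&=\mathcal T\bigl(\widetilde E_n(x_n+\tfrac12g_n)\bigr),\\
g_{n+1/2}&=\mathcal T(\tau\mathcal J_{n+1/2}x_{n+1/2}),
\qquad&
\widehat x_{n+1}&=\mathcal T\bigl(\widetilde F_nx_n+\widetilde E_{n+1/2}g_{n+1/2}\bigr).
\end{aligned}
\tag{2.4}
$$

The compression $\mathcal T$ discards eigenvalues whose moduli sum to at most $\varepsilon_1$. A tilde indicates that the product of the matrix exponential with the factor is computed approximately. Our accuracy assumption is

$$
\|\mathcal Tz-z\|_1\le\varepsilon_1=\tau\epsilon_1,
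\qquad
\|\widetilde Ez-Ez\|_1\le C_e\varepsilon_2=C_e\tau\epsilon_2,
\tag{2.5}
$$

where $\epsilon_1,\epsilon_2\ge0$ and $E$ stands for $E_n$, $E_{n+1/2}$ or $F_n$. It is required only for the arguments $z$ that occur in (2.4).

The step is completed in one of two ways, distinguished by a parameter $\theta$:

$$
x_{n+1}=\widehat x_{n+1}\quad(\theta=0),
\qquad\qquad
x_{n+1}=\frac{\widehat x_{n+1}}{\operatorname{Tr}\widehat x_{n+1}}\quad(\theta=1).
\tag{2.6}
$$

The choice $\theta=1$ is made only for the forward problem, with a density matrix $x_0$. In that case $\widehat x_{n+1}\succeq0$ by its factored form, and we assume $\widehat x_{n+1}\neq0$ so that the scheme is defined.

The forward LREM solution of Chen and Borzì (2026) is $\varrho_n=x_n$ with $\theta=1$. Their adjoint LREM solution is $p_n=x_{N-n}$ with $\theta=0$. For $\epsilon_1=\epsilon_2=0$ we have $\widehat x_{n+1}=\Phi_nx_n$, so the normalized and unnormalized FREM schemes are included.

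## 3. Error analysis

### 3.1. Stability and normalization

For $z\in\mathbb H_m$ and $\theta\in\{0,1\}$, define the norm

$$
\mathcal N_\theta(z)=\|z\|_1+\theta\,|\operatorname{Tr}z|,
\qquad\text{so that}\qquad
\|z\|_1\le\mathcal N_\theta(z)\le(1+\theta)\|z\|_1 .
\tag{3.1}
$$

We say that a linear map $\mathcal K$ on $\mathbb H_m$ has *gain* $c$ if $\mathcal Ky\succeq0$ and $\operatorname{Tr}\mathcal Ky\le c\operatorname{Tr}y$ for every $y\succeq0$.

**Lemma 3.1.** *Let $z\in\mathbb H_m$.*

*(a) If $\mathcal K$ has gain $c$, then $\mathcal N_\theta(\mathcal Kz)\le c\,\mathcal N_\theta(z)$ for $\theta=0,1$.*

*(b) If $\operatorname{Tr}z=1$ and $0\neq y\succeq0$, then $\mathcal N_1(z-y/\operatorname{Tr}y)\le\mathcal N_1(z-y)$.*

*Proof.* (a) Split $z=z_+-z_-$ into its positive and negative parts, and put $f(a,b)=a+b+\theta|a-b|$. This function is either $a+b$ or $2\max(a,b)$, so it is nondecreasing in each argument and positively homogeneous. Since $\mathcal Kz_\pm\succeq0$, the triangle inequality gives

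$$
\mathcal N_\theta(\mathcal Kz)
\le f(\operatorname{Tr}\mathcal Kz_+,\operatorname{Tr}\mathcal Kz_-)
\le c\,f(\operatorname{Tr}z_+,\operatorname{Tr}z_-)
=c\,\mathcal N_\theta(z).
$$

(b) The matrix $z-y/\operatorname{Tr}y$ has zero trace, and $\|y\|_1=\operatorname{Tr}y$. Hence

$$
\mathcal N_1\Bigl(z-\frac y{\operatorname{Tr}y}\Bigr)
\le\|z-y\|_1+\Bigl\|y-\frac y{\operatorname{Tr}y}\Bigr\|_1
=\|z-y\|_1+|\operatorname{Tr}y-1|
=\mathcal N_1(z-y).
\qquad\square
$$

For $s\ge0$, the congruence $e^{s\mathcal B(t)}$ has gain $1$, because for $y\succeq0$

$$
\frac{d}{ds}\operatorname{Tr}\bigl(e^{s\mathcal B(t)}y\bigr)
=\operatorname{Tr}\bigl((B(t)+B(t)^\dagger)\,e^{s\mathcal B(t)}y\bigr)\le0 .
$$

Both $L_k^\dagger L_k$ and $L_kL_k^\dagger$ are bounded above by $\|L_k\|^2I$, so $\mathcal J(t)$ has gain

$$
\Gamma:=\max_{0\le t\le T}\sum_{k=1}^K\gamma_k(t)\|L_k\|^2 .
$$

Gains add under sums and multiply under composition. By (2.3),

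$$
\Phi_n\ \text{ has gain }\ 1+\tau\Gamma(1+h\Gamma)\le e^{\Gamma\tau}.
\tag{3.2}
$$

### 3.2. Local errors

The exact solution and the low-rank solution both satisfy the stage equations (2.3) up to small residuals.

**Lemma 3.2.** *There is a constant $C_x$, independent of $\tau$ and $n$, such that the solution of (2.2) satisfies*

$$
\|x(t_{n+1})-\Phi_nx(t_n)\|_1\le C_x\tau^3,\qquad 0\le n<N.
\tag{3.3}
$$

*Under (2.5), the step (2.4) satisfies*

$$
\|\widehat x_{n+1}-\Phi_nx_n\|_1\le a_1\varepsilon_1+a_2\varepsilon_2,
\qquad
a_1=2+\tfrac32\Gamma\tau,\quad a_2=C_e(2+\Gamma\tau).
\tag{3.4}
$$

*Proof.* Suppose that $z,y,w\in\mathbb H_m$ satisfy (2.3) with residuals $r_1$ and $r_2$ added to the two right-hand sides. Eliminating $y$ and using Lemma 3.1(a) with $\theta=0$ yields

$$
\|w-\Phi_nz\|_1
=\|r_2+\tau E_{n+1/2}\mathcal J_{n+1/2}r_1\|_1
\le\|r_2\|_1+\tau\Gamma\|r_1\|_1 .
\tag{3.5}
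$$

First take $(z,y,w)=(x(t_n),x(t_{n+1/2}),x(t_{n+1}))$. For $\nu\in\{n,n+\frac12\}$ and $t_n\le t\le t_\nu+h$, define

$$
v_\nu(t)=e^{(t_\nu+h-t)\mathcal B(t_\nu)}x(t).
$$

Its derivatives are $v_\nu^{(j)}(t)=e^{(t_\nu+h-t)\mathcal B(t_\nu)}(\partial_t-\mathcal B(t_\nu))^jx(t)$. Thus $v_\nu'(t_\nu)=E_\nu\mathcal J_\nu x(t_\nu)$ by (2.2). Since the exponential has gain $1$,

$$
\|v_\nu^{(j)}(t)\|_1\le M_j:=\max_{s,t\in[0,T]}\bigl\|(\partial_t-\mathcal B(s))^jx(t)\bigr\|_1,
\qquad j=2,3 .
$$

The residuals are therefore the errors of a forward and a central difference, and Taylor's formula gives

$$
\begin{aligned}
\|r_1\|_1&=\|v_n(t_{n+1/2})-v_n(t_n)-hv_n'(t_n)\|_1\le M_2\tau^2/8,\\
\|r_2\|_1&=\|v_{n+1/2}(t_{n+1})-v_{n+1/2}(t_n)-\tau v_{n+1/2}'(t_{n+1/2})\|_1\le M_3\tau^3/24 .
\end{aligned}
$$

By (3.5), estimate (3.3) holds with $C_x=M_3/24+\Gamma M_2/8$.

Next take $(z,y,w)=(x_n,x_{n+1/2},\widehat x_{n+1})$. By (2.4), the residual $r_1$ is the sum of $\frac12E_n(g_n-\tau\mathcal J_nx_n)$, one exponential error, and one compression error. Likewise, $r_2$ is the sum of $E_{n+1/2}(g_{n+1/2}-\tau\mathcal J_{n+1/2}x_{n+1/2})$, two exponential errors, and one compression error. Since $E_\nu$ has gain $1$, (2.5) gives

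$$
\|r_1\|_1\le\tfrac32\varepsilon_1+C_e\varepsilon_2,
\qquad
\|r_2\|_1\le2\varepsilon_1+2C_e\varepsilon_2 .
$$

Inserting these bounds into (3.5) proves (3.4). $\square$

### 3.3. Error estimates for the FREM and LREM schemes

**Theorem 3.3.** *Let $x$ solve the forward or adjoint problem (2.2), and let $C_x$ be any constant for which (3.3) holds. Let $x_n$ be generated by (2.4)–(2.6) under the assumptions of Section 2.2, with $\|x(0)-x_0\|_1\le\delta$. Then, for $0\le n\le N$,*

$$
\|x(t_n)-x_n\|_1
\le e^{\Gamma t_n}\delta
+(1+\theta)\bigl(C_x\tau^2+a_1\epsilon_1+a_2\epsilon_2\bigr)\int_0^{t_n}e^{\Gamma s}\,ds .
\tag{3.6}
$$

*Proof.* Set $d_n=\mathcal N_\theta(x(t_n)-x_n)$ and $D=C_x\tau^2+a_1\epsilon_1+a_2\epsilon_2$. We have $d_0\le\delta$, because $x(0)$ and $x_0$ have the same trace when $\theta=1$. Moreover,

$$
d_{n+1}\le\mathcal N_\theta\bigl(x(t_{n+1})-\widehat x_{n+1}\bigr).
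$$

This is an equality for $\theta=0$, and it is Lemma 3.1(b) for $\theta=1$. By linearity,

$$
x(t_{n+1})-\widehat x_{n+1}
=\Phi_n\bigl(x(t_n)-x_n\bigr)
+\bigl(x(t_{n+1})-\Phi_nx(t_n)\bigr)
+\bigl(\Phi_nx_n-\widehat x_{n+1}\bigr).
$$

We apply Lemma 3.1(a) and (3.2) to the first term, and (3.1), (3.3) and (3.4) to the other two. This gives

$$
d_{n+1}\le e^{\Gamma\tau}d_n+(1+\theta)\tau D .
$$

Consequently,

$$
\|x(t_n)-x_n\|_1\le d_n\le e^{\Gamma t_n}\delta+(1+\theta)D\sum_{j=0}^{n-1}\tau e^{\Gamma t_j},
$$

and the sum is a lower Riemann sum for the integral in (3.6). $\square$

We now state the result with the constants of Chen and Borzì (2026), namely

$$
C_L=\sum_{k=1}^K\Bigl(\max_{0\le t\le T}\gamma_k(t)\Bigr)\|L_k\|_1^2,
\qquad
b_1=2+\tfrac32C_L\tau,
\qquad
b_2=3C_e+\tfrac12C_eC_L\tau(3+\tau).
$$

Here $C_e$ is the constant in (2.5) for the problem under consideration. Their consistency constants $C_\varrho$ and $C_p$ are constants for which (3.3) holds in the forward and adjoint problem, respectively.

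**Corollary 3.4** (Chen and Borzì, 2026, Theorems 6.7 and 7.4). *Under the assumptions of Section 2, let $\|\rho(0)-\varrho_0\|_1\le\delta$ and $\|q(T)-p_N\|_1\le\delta$. Then, for $0\le n\le N$,*

$$
\begin{aligned}
\|\rho(t_n)-\varrho_n\|_1
&\le e^{C_Lt_n}\delta
+2\,\frac{e^{C_Lt_n}-1}{C_L}\bigl(C_\varrho\tau^2+b_1\epsilon_1+b_2\epsilon_2\bigr),\\
\|q(t_n)-p_n\|_1
&\le e^{C_L(T-t_n)}\delta
+\frac{e^{C_L(T-t_n)}-1}{C_L}\bigl(C_p\tau^2+b_1\epsilon_1+b_2\epsilon_2\bigr),
\end{aligned}
$$

*where the quotients are understood as limits if $C_L=0$. In particular, for fixed $C_e$, both schemes are of second order if $\delta=O(\tau^2)$ and $\varepsilon_1,\varepsilon_2=O(\tau^3)$.*

*Proof.* Since $\|L_k\|\le\|L_k\|_1$, we have $\Gamma\le C_L$, $a_1\le b_1$ and $a_2\le b_2$. Apply Theorem 3.3 to the forward problem with $\theta=1$ at step $n$, and to the adjoint problem with $\theta=0$ at step $N-n$. $\square$

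In the same way, the case $\delta=\epsilon_1=\epsilon_2=0$ of Theorem 3.3 gives the three full-rank estimates of that paper, Theorems 6.4, 6.5 and 7.2, with their constants.

**Remark 3.5.** No hypothesis has been added to the original ones. Smoothness is used only to make $C_x$ independent of $\tau$, and the original consistency constants likewise depend on two derivatives of the coefficients. The condition $\widehat x_{n+1}\neq0$ is implicit in the definition of the normalized scheme.

In two respects, less is needed here. First, (3.3) is used only along the solution being approximated, whereas the original trace estimate also applies it to solutions started from other density matrices. Second, the exponential bound in (2.5) was originally imposed for every $z\in\mathbb H_m$. For a linear approximation $\widetilde E$, rescaling $z$ shows that this forces $\widetilde E=E$. Imposing the bound only at the three arguments in (2.4) admits inexact exponentials.

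## 4. Conclusions

The error estimates of Chen and Borzì for full- and low-rank exponential midpoint schemes were recovered from one recursion, under the original hypotheses and without enlarging any constant. Time reversal placed the forward and adjoint schemes in a common form, and one residual identity accounted for both time discretization and low-rank approximation. Measuring the error in the generalized trace distance removed normalization from the recursion. Since Lemma 3.1 does not involve the midpoint rule, the same argument is available for other normalized positivity-preserving schemes once their gain and local errors have been bounded.
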